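# Pareto eigenvalue problems with Gaussian data: all solutions in polynomial time with probability 1 − ε

Claude

*Autonomous unpublished manuscript*

**Abstract** A matrix of order $n$ can have exponentially many Pareto eigenvalues, and the standard way of listing them examines all $2^n-1$ principal submatrices. We show that this effort is usually unnecessary when the entries are independent standard normal variables. For each fixed $\varepsilon>0$, an algorithm using exact real arithmetic and root extraction returns the entire Pareto spectrum, with probability at least $1-\varepsilon$, in at most $n^{C_\varepsilon}$ operations. The method rests on a description of the solution set for large $n$. The number of solutions has mean asymptotic to $2\sqrt{n/\pi}$, yet it is bounded in probability. It exceeds any fixed integer with probability bounded away from zero. The angles between distinct eigenvectors are of order $n^{-1/2}$ in probability.

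**Keywords** Complementarity conditions · Pareto spectrum · Random matrices · Probabilistic analysis of algorithms

## 1 Introduction

This paper deals with the cost of finding every solution of an eigenvalue problem constrained by the nonnegative orthant. We write $\mathbb M_n$ for the real $n\times n$ matrices, $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm. A vector splits as $z=z^+-z^-$. For an index set $J$, the symbol $\mathbb R^J$ denotes the space of vectors supported in $J$, $z_J$ is the projection of $z$ onto it, and $A^J$ is the corresponding principal submatrix. A vector, matrix or linear map is called *Gaussian* if its entries in orthonormal bases are independent standard normal variables.

**Problem 1** Given $A\in\mathbb M_n$, find all pairs $(x,\lambda)\in\mathbb R^n\times\mathbb R$ such that
$$\|x\|=1,\qquad 0\le x\perp (Ax-\lambda x)\ge0 .$$

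The numbers $\lambda$ form the Pareto spectrum of $A$, whose cardinality we denote by $Z_n$. One solution is often not enough. In frictional contact, for instance, instability amounts to the existence of a cone-constrained eigenvalue of a prescribed sign [15, Example 1].

The solutions with support $J$ come from the positive eigenvectors of $A^J$ that satisfy the sign conditions outside $J$ [17]. We refer to computing them as *testing the support* $J$. Testing all supports solves Problem 1. Exponential cost is unavoidable in the worst case, because the spectrum can have $2^n-1$ elements [15, Proposition 3].

The scaling-and-projection algorithm of Pinto da Costa and Seeger [15] and the Newton-type methods of [3, 4] look for one solution at a time. The authors of [15] stress that some solutions are extremely hard to detect in this way. Complete methods have since been built on enumeration trees [12] and on semidefinite relaxations [11]. To our knowledge, no complete method has been shown to have polynomial cost on nonsymmetric matrices with independent centered entries. For the unconstrained eigenpair problem, average polynomial bounds are proved in [5].

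The experiments in [15] suggest that random instances have a special structure. The mean of $Z_n$ appears to grow like $\sqrt n$. On the other hand, for uniform entries and $n\le10$, more than half of the sampled matrices have a single solution. We identify this structure in the Gaussian case and turn it into an algorithm.

An *operation* is an exact arithmetic operation, a comparison, the drawing of a standard normal variable, or the extraction of the real roots of a polynomial of degree at most $n$. Testing a support, or computing a singular value decomposition, takes polynomially many operations.

**Theorem 1** *For every $\varepsilon\in(0,1)$ there are a constant $C_\varepsilon$ and a randomized algorithm with the following properties. On any $A\in\mathbb M_n$, $n\ge2$, it stops within $n^{C_\varepsilon}$ operations and returns only solutions of Problem 1. If $A$ is Gaussian, it returns all the solutions with probability at least $1-\varepsilon$.*

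**Theorem 2** *Let $A\in\mathbb M_n$ be Gaussian.*

(a) *For every $\varepsilon>0$ there is $K$ such that, for large $n$ and with probability at least $1-\varepsilon$, one has $Z_n\le K$ and any two distinct unit Pareto eigenvectors form an angle between $1/(K\sqrt n)$ and $K/\sqrt n$.*

(b) *For every integer $r$, $\ \liminf_{n\to\infty}\mathbb P[Z_n\ge r]>0$.*

(c) *$\mathbb E Z_n\sim2\sqrt{n/\pi}$.*

Part (c) follows quickly from the work of Edelman, Kostlan and Shub [10]. Part (b) shows that Theorem 1 is not a uniqueness statement in disguise. Part (a) suggests searching near a first solution, but the signs of about $\sqrt{n\log n}$ coordinates then remain undecided, which is too many to enumerate. The main step of the paper reduces this search to a space of dimension $O(\log n)$.

## 2 The Pareto spectrum of a Gaussian matrix

From now on $A$ is Gaussian, $n$ is large, and
$$\mu_*=\sqrt{n/2},\qquad L=\lceil\log n\rceil .$$
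Outside a proper algebraic subset of $\mathbb M_n$, the principal submatrices have simple and pairwise disjoint spectra (see the proof of [2, Proposition 2.6]). So, almost surely, each Pareto eigenvalue has one unit eigenvector, and complementarity is strict.

### 2.1 Expected number and location of the eigenvalues

In this subsection $C,c>0$ denote absolute constants. By [10], the real eigenvalues of a Gaussian matrix of order $k$ have an intensity $\psi_k$ such that $\int\psi_k\sim\sqrt{2k/\pi}$ and
$$0\le\psi_k(\lambda)-\frac{e^{-\lambda^2}}{\sqrt{2\pi}}\sum_{i=0}^{k-2}\frac{\lambda^{2i}}{i!}\le\frac{|\lambda|^{k-1}e^{-\lambda^2/2}}{2^{k/2}\Gamma(k/2)} .$$
The sum involves a Poisson distribution function, and the last term is half a $\chi$ density. The usual bounds for these laws give
$$\psi_k(\lambda)\le C\min\{1,e^{\sqrt k-|\lambda|}\},\qquad \psi_k(\lambda)\ge c\quad\text{if }\lambda^2\le k-2. \tag{1}$$

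The change of variables in [10] also describes the matrix given a real eigenvalue $\lambda$. The eigenvector $x$ is uniform on the sphere. The restriction to $x^\perp$ has the Gaussian law reweighted by $|\det(\lambda I-M)|$, where $M$ is the compression to $x^\perp$. Applying this to each $A^J$, with $\psi_0=0$, one gets for measurable $h\ge0$
$$\mathbb E\sum_{(x,\lambda)}h(x,\lambda,A)=2\int_{\mathbb R}\mathbb E_\lambda\big[\psi_{|J|}(\lambda)\,h(x,\lambda,A)\big]\,d\lambda . \tag{2}$$
The sum runs over the solutions. Under $\mathbb E_\lambda$ one draws a Gaussian vector $\zeta$ and sets
$$J=\{i:\zeta_i>0\},\qquad x=\zeta^+/\|\zeta^+\|,\qquad Ax=\lambda x+\zeta^- .$$
The restriction of $A$ to $x^\perp$ has the reweighted law, normalized to be a probability, with $M$ the compression to $\mathbb R^J\cap x^\perp$.

The variable $|J|$ is binomial with parameters $n$ and $1/2$. Taking $h=1$ proves Theorem 2(c).

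**Definition 1** A solution with support $J$ is *$K$-typical* if $|\lambda+\mu_*|\le K$ and $\big||J|-n/2\big|\le K\sqrt n$.

Let $N_K$ be the number of $K$-typical solutions. For fixed $K\ge2$ and large $n$, formulas (1) and (2) yield
$$c(K-1)\le\mathbb EN_K\le CK. \tag{3}$$
For the lower bound, restrict to $\big||J|-n/2\big|\le\sqrt n$ and $1\le\lambda+\mu_*\le K$. The value $\mu_*$ corresponds to the threshold $\sqrt2$ for random Lotka–Volterra systems [8].

**Lemma 1** *One has $\lim_{K\to\infty}\limsup_{n\to\infty}\mathbb P[N_K\ne Z_n]=0$.*

*Proof* The variable $\exp(\sqrt{|J|}-\mu_*)$ has bounded mean. By (1) and (2), the expected number of solutions with $\lambda<-\mu_*-K$ is thus at most $Ce^{-K}$. By Hoeffding's inequality, the expected number that satisfy the first condition of Definition 1 but not the second is at most $CKe^{-2K^2}$.

The solutions with $\lambda>-\mu_*+K$ dominate the mean, so we count them with a weight. Let $\mathbf 1$ be the all-ones vector. The variable $g=\langle\mathbf 1,A\mathbf 1\rangle/n$ is standard normal. Write $\mathbf 1=\langle\mathbf 1,x\rangle x+\mathbf 1'$ and $\lambda=-\mu_*+s$. Under $\mathbb E_\lambda$,
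$$g=s\alpha^2+\sqrt n\,\alpha\Big(\beta-\frac{\alpha}{\sqrt2}\Big)+g',\qquad \alpha=\frac{\langle\mathbf 1,x\rangle}{\sqrt n},\quad\beta=\frac{\langle\mathbf 1,\zeta^-\rangle}{n},\quad g'=\frac{\langle\mathbf 1,A\mathbf 1'\rangle}{n}.$$
Before reweighting, $g'=\sigma\xi$, where $0\le\sigma\le1$ and $\xi$ is the standard normal coordinate of $A$ along a matrix of rank one. The weight is therefore the absolute value of an affine function of $\xi$. Since
$$\mathbb E\big[|a+b\xi|e^{-\sigma\xi}\big]\le e\sqrt{a^2+b^2}\le C\,\mathbb E|a+b\xi|,$$
we have $\mathbb E_\lambda[e^{-g'}\mid\zeta]\le C$. Integrating over $s>K$ gives
$$\mathbb E\big[e^{-g}\,\#\{\text{solutions with }\lambda>-\mu_*+K\}\big]\le C\,\mathbb E\big[\alpha^{-2}e^{-K\alpha^2}e^{\sqrt n\,\alpha(\alpha/\sqrt2-\beta)};\ \zeta^+\ne0\big].$$

Let $\Delta$ be the largest deviation of the empirical means of $\zeta_i^+$, $\zeta_i^-$ and $(\zeta_i^+)^2$ from their expectations. If $\Delta=0$, then $\alpha=\pi^{-1/2}$ and $\beta=\alpha/\sqrt2$. So, on $\{\Delta\le c\}$, the integrand is at most $4e^{-K/4}e^{C\sqrt n\Delta}$, and its mean there is at most $Ce^{-K/4}$ by Bernstein's inequality. The complementary event has probability at most $Ce^{-cn}$. On it the integrand is at most $ne^{\sqrt n}$, because $n^{-1/2}\le\alpha\le1$.

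Hence a solution with $\lambda>-\mu_*+K$ exists with probability at most $\mathbb P[g>K/8]+Ce^{-K/8}+o(1)$. □

### 2.2 Fixed points and their determinants

In the rest of the paper, $C$, $c$ and the meaning of "large $n$" may depend on $K$, and on nothing else.

Put $G=-A$. For $z$ with nonzero coordinates and $z^+\ne0$, let
$$J(z)=\{i:z_i>0\},\qquad\mu(z)=\|z^+\|,\qquad x(z)=z^+/\mu(z).$$
Call $z$ a *fixed point* if $z=Gx(z)$. Almost surely, $z\mapsto(x(z),-\mu(z))$ is a bijection from the fixed points onto the solutions with $\lambda<0$; compare the positive-part formulation in [3]. A vector $z$ is $K$-typical if $-\mu(z)$ and $J(z)$ satisfy the inequalities of Definition 1.

The derivative of $x(z)$ is $P/\mu(z)$, where $P$ is the orthogonal projector onto $\mathbb R^{J(z)}\cap x(z)^\perp$. Set
$$D(z)=\det\big(I-PGP/\mu(z)\big).$$
For two vectors $z_0,z_1$, we abbreviate $x(z_i),\mu(z_i)$ as $x_i,\mu_i$, and we let $\Theta\in[0,\pi/2]$ be the angle between $x_0$ and $x_1$.

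Let $\phi_\sigma$ denote the density of $N(0,\sigma^2I)$ in the space at hand. Let $\mathbb P_\theta$ be the law with density
$$\Phi_\theta(z_0,z_1)=\phi_1(z_0)\,\phi_{\sin\theta}(z_1-z_0\cos\theta).$$
Under $\mathbb P_\theta$, the pairs $(z_{0,i},z_{1,i})$ are independent, with standard normal components of correlation $\cos\theta$.

The weighted Kac–Rice formula [6, Chap. 6], applied on each open orthant, gives for measurable $h\ge0$
$$\mathbb E\sum_{z}h(z,G)=\int\phi_1(z)\,\mathbb E\big[h\,|D(z)|\ \big|\ Gx(z)=z\big]\,dz, \tag{4}$$
$$\mathbb E\sum_{z_0\ne z_1}h(z_0,z_1,G)=\iint\Phi_\Theta(z_0,z_1)\,\mathbb E\big[h\,|D(z_0)D(z_1)|\ \big|\ Gx_0=z_0,\ Gx_1=z_1\big]\,dz_0\,dz_1. \tag{5}$$
The sums run over fixed points. Formulas of this kind are used in [16] to compare the mean and typical numbers of Lotka–Volterra equilibria on the exponential scale. Here we need estimates that are accurate up to constant factors.

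**Lemma 2** *Let $1\le d\le n/2+K\sqrt n$ and $|\mu-\mu_*|\le K$. Let $B=\mu I-M$, with $M\in\mathbb M_d$ Gaussian.*

(a) *$\mathbb E\det(B/\mu)^2\le C\sqrt n$.*

(b) *If $d\ge n/4$ and the first column of $B/\mu$ is replaced by a fixed vector $a$, then the expected squared determinant is at most $C(\sqrt n\,a_1^2+\|a\|^2)$.*

(c) *$\mathbb E\det(B^TB+\eta^2I)^{-1/2}\le(1+\eta^{-2})\mu^{-d}$ for all $\eta>0$.*

(d) *If $\kappa\ge L$ and $\eta=\kappa^{3/4}n^{-1/4}$, then, with probability at least $1-2n^{-20}$,*
$$\eta^2\operatorname{tr}(B^TB+\eta^2I)^{-1}\le72\kappa. \tag{6}$$

*Proof* Let $Y$ be a $d\times i$ matrix with columns $y_l+\sigma_lg_l$, where the $y_l$ are fixed and the $g_l$ are independent Gaussian vectors. Expand the exterior product of the columns. The resulting terms are orthogonal in $L^2$, so
$$\mathbb E\det(Y^TY)=\sum_{I\subset\{1,\dots,i\}}\frac{(d-i+|I|)!}{(d-i)!}\Big(\prod_{l\in I}\sigma_l^2\Big)\operatorname{Gram}(y_l:l\notin I), \tag{7}$$
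where Gram denotes the Gram determinant. Moreover, since $d/\mu^2\le1+C/\sqrt n$,
$$m_s:=\frac{d!}{(d-s)!\,\mu^{2s}}\le(d/\mu^2)^se^{-s(s-1)/(2d)}\le Ce^{-s^2/(2n)}\qquad(0\le s\le d).$$
By (7), the expectation in (a) equals $\sum_sm_s$, and the one in (b) is at most $\sum_sm_s\big(a_1^2+s\|a\|^2/(d-1)\big)$. This proves (a) and (b).

For (c), write the quantity as $(2\pi)^{-d/2}\int e^{-(\|Bp\|^2+\eta^2\|p\|^2)/2}dp$. With $r=\|p\|$,
$$\mathbb Ee^{-\|Bp\|^2/2}=(1+r^2)^{-d/2}\exp\Big(-\frac{\mu^2r^2}{2(1+r^2)}\Big).$$
Substitute $p'=p/\sqrt{1+r^2}$, so that $dp'=(1+r^2)^{-d/2-1}dp$. The bound $(1+r^2)e^{-\eta^2r^2/2}\le1+\eta^{-2}$ then gives (c).

For (d), expansion in principal minors and (7) give
$$\mu^{-2d}\,\mathbb E\det(B^TB+4\eta^2I)=\sum_{s=0}^dm_s\sum_{r=0}^s\binom sr\frac{(2\eta)^{2r}}{r!}\le\sum_{s=0}^dm_se^{4\eta\sqrt s}\le Cne^{4\kappa}.$$
The last step uses $4\eta\sqrt s-s^2/(2n)\le4\kappa$. Apply Markov's inequality to this bound and to (c). With the stated probability,
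$$\frac{\det(B^TB+4\eta^2I)}{\det(B^TB+\eta^2I)}\le Cn^{63}e^{4\kappa}\le e^{72\kappa}.$$
Take logarithms, and use $\log(1+3y)\ge y$ with $y=\eta^2/(\sigma^2+\eta^2)\in[0,1]$ for each singular value $\sigma$ of $B$. □

### 2.3 The clustering phenomenon

For $j\ge0$, put $\theta_j=(\pi/2)e^{-j/\sqrt n}$ and $\ell_j=\sqrt n\,\theta_j$.

**Proposition 1** *Let $\mathcal B\subset\mathbb R^n\times\mathbb R^n$ be a Borel set. The expected number of pairs of $K$-typical fixed points that lie in $\mathcal B$ and satisfy $\theta_{j+1}<\Theta\le\theta_j$ is at most*
$$Cn^{-1/2}\big(\ell_j^{1/2}+\ell_j^2\big)\min\big\{e^{-c\ell_j^2},\ \mathbb P_{\theta_j}(\mathcal B)^{1/4}\big\}.$$

*Proof* Write $\theta=\theta_j$ and $\ell=\ell_j$. Let $\mathcal W$ be the set of pairs of $K$-typical vectors with $\theta_{j+1}<\Theta\le\theta$. On $\mathcal W$ one has $\mu_i\sin\Theta\ge c\sqrt n\,\theta$. Put
$$f=\frac1{n\theta^2}\sum_{i:\ z_{0,i}z_{1,i}<0}(z_{0,i}-z_{1,i})^2,\qquad W=\frac{\|z_0-z_1\|^2}{\sqrt n}+\sqrt n\,f^2+f .$$

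*Step 1: the determinants.* We claim that, on $\mathcal W$, the conditional mean of $D(z_0)^2$ in (5) is at most $CW$.

Let $P$ be the projector associated with $z_0$, and let $v=(x_1-x_0\cos\Theta)/\sin\Theta$. The conditioning prescribes $Gx_0=z_0$ and $Gv=(z_1-z_0\cos\Theta)/\sin\Theta$. Write $Pv=v_{J(z_0)}=\beta e$, where $e$ is a unit vector in the range of $P$ and $\beta\ge0$. Put $\alpha=\sqrt{1-\beta^2}$. Outside $J(z_0)$, the vector $v$ equals $z_1^+/(\mu_1\sin\Theta)$. Hence $\alpha^2\le Cf$.

Complete $e$ to an orthonormal basis of the range of $P$. The other basis vectors are orthogonal to $x_0$ and $v$, so their images under $G$ remain Gaussian. Also $Ge=\beta Gv+\alpha g$, with $g$ an independent Gaussian vector. Using $Pz_0=0$ and $z_1=\mu_1x_1-z_1^-$, we find that the first column of $I-PGP/\mu_0$ is
$$a=\Big(1-\frac{\beta^2\mu_1}{\mu_0}\Big)e+\frac{\beta\,Pz_1^-}{\mu_0\sin\Theta}-\frac{\alpha\,Pg}{\mu_0}.$$
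The first coefficient is at most $C(\|z_0-z_1\|/\sqrt n+f)$ in absolute value. The middle term has squared norm at most $Cf$. Its component along $e$ equals
$$-\frac{\cos\Theta\,\langle z_1^-,z_0^+\rangle}{(\mu_0\sin\Theta)^2},$$
which is at most $Cf$ in absolute value. The last term has mean squared norm at most $Cf$, and its component along $e$ has variance at most $Cf/n$. Lemma 2(b) proves the claim.

By symmetry and the Cauchy–Schwarz inequality, the conditional mean of $|D(z_0)D(z_1)|$ is at most $CW$.

*Step 2: moments under $\mathbb P_\theta$.* One has $z_0-z_1=2\sin(\theta/2)\,\xi$ and $z_0+z_1=2\cos(\theta/2)\,\xi'$, with independent Gaussian vectors $\xi,\xi'$. The signs differ at $i$ exactly when $|\xi'_i|<\tan(\theta/2)|\xi_i|$. Thus $nf$ is a sum of $n$ independent nonnegative terms whose first four moments are $O(\theta)$. It follows that $\mathbb E(nf)^r\le C\big(n\theta+(n\theta)^r\big)$ for $r=2,4$, and so
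$$\|W\|_{L^2(\mathbb P_\theta)}\le C\big(\sqrt n\,\theta^2+\theta+\sqrt{\theta/n}\big)\le Cn^{-1/2}(\ell^{1/2}+\ell^2).$$

Replacing $\theta$ by an angle in $(\theta_{j+1},\theta]$ multiplies the variances of $z_0\pm z_1$ by $1+O(n^{-1/2})$. Therefore, on $\mathcal W$,
$$\Phi_\Theta/\Phi_\theta\le\exp\Big(Cn^{-1/2}\big(\big|\|\xi\|^2-n\big|+\big|\|\xi'\|^2-n\big|\big)\Big).$$
The right-hand side is bounded in $L^4$. By (5) and Hölder's inequality, the expected number of pairs is at most
$$Cn^{-1/2}(\ell^{1/2}+\ell^2)\,\mathbb P_\theta(\mathcal W\cap\mathcal B)^{1/4}.$$

*Step 3: taking positive parts reduces angles.* On $\mathcal W$,
$$\|z_0^+-z_1^+\|^2\ge2\mu_0\mu_1(1-\cos\Theta)\ge n(1-\cos\theta)(1-C/\sqrt n).$$
On the other hand, the arc-cosine formula [9] states that $\mathbb E\,z_{0,i}^+z_{1,i}^+=(\sin\theta+(\pi-\theta)\cos\theta)/(2\pi)$ under $\mathbb P_\theta$. Hence
$$\mathbb E(z_{0,i}^+-z_{1,i}^+)^2=1-\cos\theta-\frac{\sin\theta-\theta\cos\theta}{\pi}\le1-\cos\theta-c\theta^3 .$$
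If $\ell$ exceeds a suitable constant, membership in $\mathcal W$ thus requires an upward deviation of at least $cn\theta^3$. The summands are independent and bounded by $\theta^2\xi_i^2$, so Bernstein's inequality gives $\mathbb P_\theta(\mathcal W)\le Ce^{-c\ell^2}$. For bounded $\ell$ this inequality is trivial. □

The algorithm needs slightly more than a bound on angles. Put
$$w=3K\sqrt{L/n}.$$

**Definition 2** A pair $(z_0,z_1)$ of $K$-typical vectors is *$K$-regular* if

- (R1) $1/(K\sqrt n)\le\Theta\le K/\sqrt n$;
- (R2) $|z_{1,i}-z_{0,i}|\le w$ and $|z_{1,i}|\ge n^{-2}$ for all $i$;
- (R3) at least $nw/200$ indices satisfy $0<z_{0,i}\le w$ and $z_{1,i}-z_{0,i}\ge1/(K\sqrt n)$.

**Proposition 2** *For every $\varepsilon>0$ there is an integer $K$ such that, for large $n$ and with probability at least $1-\varepsilon$, all solutions are $K$-typical and all pairs of distinct fixed points are $K$-regular.*

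*Proof* By Lemma 1, choose $K_0$ so that all solutions are $K_0$-typical with probability at least $1-\varepsilon/3$. Apply Proposition 1 with $K_0$. Each dyadic interval contains at most $\sqrt n$ of the numbers $\ell_j$. So the sum of the bounds over $j$ is dominated, uniformly in $n$, by the convergent series
$$C\sum_{i\in\mathbb Z}(2^{i/2}+4^i)e^{-c4^i}. \tag{8}$$
For a large integer $K\ge K_0$, the pairs violating (R1) correspond to the two tails of this series. Their expected number is then at most $\varepsilon/3$.

There remain $O(\sqrt n)$ values of $j$, all with $1/K\le\ell_j\le1.1K$. By Proposition 1, it suffices to show that (R2) and (R3) hold with $\mathbb P_{\theta_j}$-probability $1-o(1)$, uniformly in these $j$. For (R2) this is a union bound. For (R3), write $z_1=z_0\cos\theta_j+\zeta\sin\theta_j$, with $\zeta$ Gaussian and independent of $z_0$. Every index with $0<z_{0,i}\le w$ and $\zeta_i\ge2$ qualifies. These events are independent, each has probability at least $w/120$, and $nw\to\infty$. □

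*Proof of Theorem 2* Part (c) was proved in Sect. 2.1. Part (a) follows from Proposition 2, (3) and Markov's inequality, after enlarging $K$. For (b), use (3) to fix $K$ with $\mathbb EN_K\ge2r$. By Proposition 1 and (8), $\mathbb EN_K^2$ is bounded in $n$. The Paley–Zygmund inequality gives $\mathbb P[N_K\ge r]\ge r^2/\mathbb EN_K^2$. □

## 3 Computing the whole spectrum

### 3.1 Finding a first solution

Any solution can serve as a starting point. We obtain one by combining two classical devices: complementary pivoting as in Lemke's method [14], and counting by sign invariance as in [1].

**Lemma 3** *There is a randomized procedure of polynomial cost that, for Gaussian $A$, returns a solution with probability $1-o(1)$.*

*Proof* Draw an independent Gaussian vector $b$, and consider
$$\|x\|=1,\qquad0\le x\perp y=Ax-\lambda x+tb\ge0. \tag{9}$$
For $J\ne\emptyset$, put $X^J=\operatorname{adj}(\lambda I-A^J)b_J\in\mathbb R^J$ and $t^J=\det(\lambda I-A^J)$. Almost surely $b_J$ is a cyclic vector of $A^J$, so $[\lambda I-A^J,\ b_J]$ has full rank for every $\lambda$. The entries of $(X^J,t^J)$ are its maximal minors, up to sign. Hence this vector never vanishes, and it spans the solutions $(x,t)\in\mathbb R^J\times\mathbb R$ of $y_J=0$. Define polynomials in $\lambda$ by
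$$f_i^J=X_i^J\quad(i\in J),\qquad f_i^J=(AX^J)_i+t^Jb_i\quad(i\notin J).$$

For $i\notin J$, the polynomial $f_i^J$ is the inner product of $(X^J,t^J)$ with a Gaussian row. Neither this vector nor the other $f_l^J$ depend on that row. So, almost surely, the real roots of $f_i^J$ are simple (Bulinskaya's lemma [6]) and are not roots of any other $f_l^J$. For $i\in J$ and $|J|\ge2$, one has $f_i^J=\pm f_i^{J\setminus\{i\}}$, since both are the same minor. At a root of this polynomial, the vectors $f^J$ and $f^{J\setminus\{i\}}$ are nonzero multiples of each other. The same conclusions therefore hold for all $i$.

An *arc* with support $J$ is a maximal open interval on which $f_1^J,\dots,f_n^J$ have a common strict sign. After normalization, it parametrizes solutions of (9). At a finite endpoint, called a *vertex*, exactly one $f_i^J$ vanishes. Exactly one other arc ends there, and its support is $J\triangle\{i\}$.

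The leading term of $f_i^J$ is $\lambda^{|J|-1}b_i$ for $i\in J$, and $\lambda^{|J|}b_i$ otherwise. With probability $1-2^{1-n}$, the vector $b$ has entries of both signs. There are then exactly two unbounded ends, both at $\lambda=-\infty$. One has $J=\{i:b_i<0\}$ and $t>0$. The other has $J=\{i:b_i>0\}$ and $t<0$. The chain of arcs starting at the first end must finish at the second, so it passes through $t=0$. Following the chain and testing each visited support yields a solution, at polynomial cost per arc.

Every vertex comes from one of the at most $|J|$ real roots of some $f_i^J$ with $i\notin J$. For a diagonal sign matrix $\Sigma$, the map $(A,b)\mapsto(\Sigma A\Sigma,\Sigma b)$ preserves the law and multiplies $f_l^J$ by $\Sigma_{ll}$. A given root is a vertex for exactly four of the $2^n$ choices of $\Sigma$. The expected number of vertices is thus at most
$$2^{2-n}\sum_J|J|\,(n-|J|)=n(n-1).$$
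By Markov's inequality, it is enough to follow $n^3$ arcs. □

### 3.2 The deflation-and-subdivision algorithm (DSA)

Fix an integer $K$. Besides $w$, we use the parameters
$$\delta=\sqrt w,\qquad\rho=\frac{2K}{\sqrt n},\qquad\kappa=9\cdot10^{12}K^2L,\qquad\eta=\kappa^{3/4}n^{-1/4},\qquad T=4L .$$
They are chosen so that
$$\delta\sqrt\kappa=10^{-3}\eta. \tag{10}$$
Let $j_0=\lceil\log_2(360K^2)\rceil$, and let $\mathcal N$ be the grid of mesh $n^{-6}$ in $[\mu_*-K,\mu_*+K]$.

Let $z_0$ be a $K$-typical fixed point. We distinguish its safely positive coordinates from its undecided ones:
$$S=\{i:z_{0,i}>w\},\qquad U=\{i:|z_{0,i}|\le w\}.$$
Put $a=\|x_{0,S}\|$ and $\omega=x_{0,S}/a$. Note that $a^2\ge1-3w^2$. There is an orthogonal decomposition
$$\mathbb R^{S\cup U}=\mathbb Rx_0\oplus E\oplus F,\qquad E=\mathbb R^S\cap x_0^\perp,\quad F=(\mathbb R\omega\oplus\mathbb R^U)\cap x_0^\perp .$$
A vector of $F$ is recovered from its part $s\in\mathbb R^U$ by the map $\iota(s)=s-\langle s,x_0\rangle\omega/a$, whose norm is at most $1/a$.

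With $P_E$ and $P_U$ the orthogonal projectors onto $E$ and $\mathbb R^U$, set
$$M=P_EG|_E,\qquad G_1=P_UG|_E,\qquad G_2=P_EG|_F,\qquad G_3=P_UG|_F .$$
Under the conditioning $Gx_0=z_0$ in (4), these four maps are independent and Gaussian.

Suppose that $(z_0,z_1)$ is a $K$-regular pair of fixed points. By (R2), $z_1$ is positive on $S$ and negative outside $S\cup U$. Write
$$\mu=\mu_1,\qquad z'=z_1/\cos\Theta,\qquad x_1/\cos\Theta=x_0+p+q\quad(p\in E,\ q\in F).$$
Then $z'=z_0+Gp+Gq$ and $(z')^+=\mu(x_0+p+q)$. Projecting onto $E$ and $\mathbb R^U$ gives
$$(\mu I-M)p=G_2q,\qquad z'_U=z_{0,U}+G_1p+G_3q,\qquad q=\iota\big((z'_U)^+/\mu-x_{0,U}\big). \tag{11}$$
By (R1), $\|p+q\|=\tan\Theta\le\rho$. For each index in (R3),
$$q_i\ge\frac{z_{1,i}-z_{0,i}}{\mu_1}-w\Big|\frac1{\mu_1}-\frac1{\mu_0}\Big|\ge\frac1{Kn}.$$
Consequently,
$$\|p\|\le\rho,\qquad\frac{\rho\delta}{30K^2}\le\|q\|\le\rho. \tag{12}$$

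#### 3.2.1 Description of the DSA

The algorithm solves (11) by a reduction of Lyapunov–Schmidt type. It searches over the components of $p$ along the small singular values, and it obtains the other components by iteration. The following steps are carried out for each $\nu\in\mathcal N$.

- *Deflation.* Compute a singular value decomposition of $B=\nu I-M$. Let $V$ be spanned by the right singular vectors with singular values at most $\eta$, and put $k=\dim V$. Let $Q$ be the orthogonal projector onto the span of the corresponding left singular vectors. Let $R$ be the pseudoinverse of $(I-Q)B$. Then
$$RB=I-P_V,\qquad QB=BP_V,\qquad RQ=0,\qquad\|R\|\le1/\eta .$$

- *Initialization.* Identify $V$ with $\mathbb R^k$. A *cube of level $j$* is a half-open cell of the lattice $(\rho2^{-j}/\sqrt k)\mathbb Z^k$ that meets the ball $\|u\|\le\rho$. If $k=0$, the only cube is $\{0\}$. List the cubes of level $j_0$.

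- *Iteration.* For $j=j_0,\dots,T$, treat each listed cube of level $j$ as follows. Let $u$ be its center, put $q^0=0$, and compute for $t=1,\dots,T$
$$p^t=u+RG_2q^{t-1},\qquad s^t=z_{0,U}+G_1p^t+G_3q^{t-1},\qquad q^t=\iota\big((s^t)^+/\nu-x_{0,U}\big). \tag{13}$$
Keep the cube if
$$\|q^T\|\ge\frac{\rho\delta}{60K^2}\qquad\text{and}\qquad\|Bu-QG_2q^T\|\le\eta\rho2^{-j}. \tag{14}$$
If the cube is kept and $j<T$, list its subcubes of level $j+1$.

- *Output.* For each kept cube of level $T$, test the support $S\cup\{i\in U:s^T_i>0\}$.

Superscripts on $p$, $q$ and $s$ always denote iteration counts.

#### 3.2.2 Cost of the DSA

Call a $K$-typical fixed point $z_0$ *good* if $|D(z_0)|\le n$, $|U|\le nw$, $\|G_3\|\le n^{1/3}$, and (6) holds for $B=\nu I-M$ and every $\nu\in\mathcal N$. Inequality (6) implies
$$k=\|Q\|_F^2\le144\kappa,\qquad\|\eta R\|_F^2\le144\kappa. \tag{15}$$

**Proposition 3** *With probability $1-o(1)$, every $K$-typical fixed point is good, and the DSA started at any of them uses at most $n^C$ operations.*

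*Proof* By (4) and Lemma 2(a), the expected number of $K$-typical fixed points with $|D|>n$ is at most $C/\sqrt n$.

For the remaining fixed points, (4) bounds an expected sum by $n$ times an expectation in which $z_0$ is Gaussian and $G$ is conditioned on $Gx_0=z_0$. In that model, $|U|$ is binomial with mean at most $0.8nw$, and $G_3$ is Gaussian of order $|U|$. The conditions on $U$ and $G_3$ therefore fail with probability smaller than any power of $1/n$. By Lemma 2(d), the last condition fails with probability $O(n^{-14})$. This proves the first assertion.

A ball of radius $r$ in $\mathbb R^k$ has volume at most $(r\sqrt{2\pi e/k})^k$. Cubes of level $j$ lie in the ball of radius $2\rho$, so there are at most $(9\cdot2^j)^k$ of them. Those of level $j_0$ can be listed, one coordinate at a time, at polynomial cost per cube.

In the same model, fix $z_0$ and condition on $M$, $G_1$, $G_3$ and $(I-Q)G_2$. Since $RQ=0$, this determines every run of (13), while $QG_2$ remains Gaussian. Thus $QG_2q^T$ is a normal vector in dimension $k$ with covariance $\|q^T\|^2I$. For $k\ge1$, bounding its density shows that a given cube satisfies (14) with probability at most
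$$\Big(\frac{C\,2^{-j}\eta}{\delta\sqrt k}\Big)^k .$$
By (10), the expected number of kept cubes at any level is at most $(C\sqrt{\kappa/k})^k\le e^{C'\kappa}$, which is polynomial in $n$.

For a good $z_0$, (15) shows that $2^k$ and the number of initial cubes are also polynomial. By (4), the sum of the costs over all good fixed points has polynomial expectation. Markov's inequality completes the proof. □

#### 3.2.3 A convergence result

We do not show that (13) is a contraction on the whole space. Instead, we control it on the few directions that it visits.

Let $(z_0,z_1)$ be a $K$-regular pair of good fixed points. Let $\nu\in\mathcal N$ be nearest to $\mu$, and put $u^*=P_Vp$. For each level $j_0\le j\le T$, consider the run of (13) on the cube containing $u^*$. Call the pair *tame* if each of these runs satisfies
$$\|G_1p'\|\le2\delta\sqrt n\,\|p'\|,\qquad\|\eta RG_2q'\|\le20\sqrt\kappa\,\|q'\|,\qquad\|QG_2q'\|\le20\sqrt\kappa\,\|q'\| \tag{16}$$
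for all $p'\in\operatorname{span}\{p,p^1,\dots,p^T\}$ and $q'\in\operatorname{span}\{q,q^1,\dots,q^T\}$.

**Lemma 4** *If the pair is tame, then the DSA started at $z_0$ tests the support $J(z_1)$.*

*Proof* Fix a level $j$ and put $\xi=\rho2^{-j}$. Then $\|u-u^*\|\le\xi/2$ and $\xi\ge\rho n^{-3}$. By (11),
$$p=u^*+RG_2q+(\nu-\mu)Rp .$$
Subtract this and the other equations of (11) from (13). Using (10), (16), $\|R\|\le n^{1/4}$ and $\|\iota\|/\nu\le2/\sqrt n$, we obtain
$$\begin{aligned}
\|p^t-p\|&\le\xi+\|q^{t-1}-q\|/(50\delta),\\
\|s^t-z'_U\|&\le2\delta\sqrt n\,\|p^t-p\|+n^{1/3}\|q^{t-1}-q\|,\\
\|q^t-q\|&\le2n^{-1/2}\|s^t-z'_U\|+n^{-6}.
\end{aligned}$$
For large $n$, these inequalities combine into
$$\|q^t-q\|\le5\delta\xi+\tfrac1{10}\|q^{t-1}-q\| .$$
Since $\|q^0-q\|\le\rho$, it follows that $\|q^t-q\|\le6\delta\xi$ for $t=T-1$ and $t=T$.

The first condition in (14) now follows from (12) and $2^j\ge360K^2$. For the second, note that $QG_2q=Bu^*+(\mu-\nu)Qp$. Since $B$ has norm at most $\eta$ on $V$,
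$$\|Bu-QG_2q^T\|\le\eta\xi/2+120\sqrt\kappa\,\delta\xi+n^{-6}\rho\le\eta\xi .$$
So the cube containing $u^*$ is kept at every level.

At level $T$, the same estimates give
$$\|s^T-z'_U\|\le\sqrt n\,\xi=2K\,2^{-4L}<n^{-2}.$$
By (R2), $s^T$ and $z_1$ have the same signs on $U$. □

The second solution depends on the same matrix entries as the iteration. The next proposition handles this dependence by a change of measure. Its last step uses the successive Gaussian conditioning of Bolthausen [7].

**Proposition 4** *With probability $1-o(1)$, every $K$-regular pair of good fixed points is tame.*

*Proof* Let $h$ be the indicator that a pair is $K$-regular, consists of good fixed points, and is not tame. We show that the right-hand side of (5) tends to zero. On the support of $h$, the product of the determinants is at most $n^2$ in absolute value.

*Step 1: change of variables.* Fix $z_0$ and condition on $Gx_0=z_0$. As a function of $z_1$, $\cos\Theta$ is homogeneous of degree zero. So the substitution $z'=z_1/\cos\Theta$ gives $dz_1=\cos^n\Theta\,dz'$ and
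$$\Phi_\Theta(z_0,z_1)\,dz_1=\phi_1(z_0)\,\phi_{\|p+q\|}(z'-z_0)\,dz'.$$
The second conditioning in (5) becomes $Gp+Gq=z'-z_0$. The maps $G|_E$ and $G|_F$ are independent, so we may integrate over $G|_E$ and impose the constraint on $Gq$. The expected number of pairs is therefore at most $n^2\sup_{z_0}I(z_0)$, where
$$I(z_0)=\mathbb E\int\phi_{\|q\|}(z'-z_0-Gp)\ \mathbb E\big[h\ \big|\ G|_E,\ Gq=z'-z_0-Gp\big]\,dz' .$$

On the support of $h$,
$$P_Ez'=\mu p,\qquad\mu=a\langle z',\omega\rangle+\langle(z'_U)^+,x_0\rangle .$$
We take $(\mu,p,z'_{S^c})$ as coordinates. With $d=\dim E$, one has
$$dz'=a^{-1}\mu^d\,d\mu\,dp\,dz'_{S^c},$$
and $q$ is the function of $(\mu,z'_U)$ given in (11).

*Step 2: a dominating measure.* By (12), $n^{-1}\le\|q\|\le1$. Cover this range by at most $n^2$ intervals $[\tau/(1+1/n),\tau]$ with $n^{-1}\le\tau\le1$. On each of them, $\phi_{\|q\|}\le e\,\phi_\tau$. Split $\phi_\tau$ along $\mathbb R^n=E\oplus\mathbb R\omega\oplus\mathbb R^{S^c}$.

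- The factor along $\omega$ is at most $n$.
- The factor along $\mathbb R^{S^c}$ is a probability density in $z'_{S^c}$.
- The factor along $E$ is $\phi_\tau((\mu I-M)p)$. Put $H=(\mu I-M)^T(\mu I-M)+\tau^2I$. Since $\|p\|\le1$, this factor is at most $\sqrt e\,\det(H)^{-1/2}$ times the density of $N(0,\tau^2H^{-1})$ at $p$.

By Lemma 2(c), $\mathbb E[\mu^d\det(H)^{-1/2}]\le2n^2$. Also, $\mu$ ranges over an interval of length $2K$. Hence
$$I(z_0)\le Cn^5\sup_{\mu,\tau,M}\Pi\big[h=1,\ \|q\|\ge\tau/(1+1/n)\big]. \tag{17}$$
Here $\Pi$ is the law of the following experiment, in which $z_0,\mu,\tau$ and $M$ are fixed.

1. Draw $p$ from $N(0,\tau^2H^{-1})$.
2. Draw the remaining rows of $G|_E$, which include $G_1$, as independent Gaussian rows.
3. Set $z'_{S^c}=(z_0+Gp)_{S^c}+\tau g'$, with $g'$ an independent Gaussian vector. This determines $z'$ and $q$.
4. Draw the rest of $G$ from the Gaussian law conditioned on $Gq=z'-z_0-Gp$.

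We may assume that $|U|\le nw$ and that (15) holds, since otherwise $h=0$.

*Step 3: the runs under $\Pi$.* The vector $G_1p/\|p\|$ is Gaussian. Given $p$, $G_1p$, $g'$ and $G_3$, the vectors $q$ and $u^*$ are determined. Under the same conditioning, the restrictions of $G_1$ to $E\cap p^\perp$ and of $G_2$ to $F\cap q^\perp$ are independent and Gaussian.

Fix a level. In (13), each vector to which $G_1$ or $G_2$ is applied is determined by these data and by the earlier products. Orthonormalize the sequences $p,p^1,p^2,\dots$ and $q,q^1,q^2,\dots$ as they are generated. The image of each new direction is then a Gaussian vector independent of the past. If a step produces no new direction, we append an independent Gaussian column instead.

Thus $G_1$ on the first span is represented by a Gaussian matrix with $T+1$ columns. Likewise, $G_2$ on the second span is represented by $T$ Gaussian columns together with the column
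$$\frac{G_2q}{\|q\|}=\frac{\tau}{\|q\|}\,g,\qquad g=\frac{(\mu I-M)p}{\tau}.$$
The vector $g$ is centered normal, with covariance $(\mu I-M)H^{-1}(\mu I-M)^T\preceq I$.

For a fixed matrix $Y$ and a Gaussian matrix $\Gamma$ with $m$ columns, one has [13, Propositions 10.1 and 10.3]
$$\mathbb P\big[\|Y\Gamma\|>\|Y\|_F+\|Y\|(\sqrt m+r)\big]\le e^{-r^2/2}.$$
Take $r=\sqrt\kappa/2$. With $Y$ the identity of $\mathbb R^U$, this gives the first inequality of (16), because $\sqrt{|U|}\le\delta\sqrt n$ and $T+\kappa=o(nw)$.

For $Y=\eta R$ and $Y=Q$, we have $\|Y\|\le1$ and $\|Y\|_F\le12\sqrt\kappa$. So both $Yg$ and the product of $Y$ with the $T$ Gaussian columns have norm at most $13\sqrt\kappa$, each with probability at least $1-e^{-\kappa/8}$. When $\tau/\|q\|\le1+1/n$, these bounds give the other two inequalities of (16).

A union bound over the levels shows that the probability in (17) is at most $5Te^{-\kappa/8}\le n^{-10}$. The expected number of pairs that are not tame is therefore $O(n^{-3})$. □

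### 3.3 Proof of Theorem 1

Choose $K$ by Proposition 2, applied with $\varepsilon/2$. Run the procedure of Lemma 3. If it returns a $K$-typical solution, run the DSA from the corresponding fixed point $z_0$. Return the first solution and all the solutions found by support tests. Interrupt the computation after $n^{C_\varepsilon}$ operations, with $C_\varepsilon$ large enough to cover Lemma 3 and Proposition 3. Every returned pair has passed a support test, so it is a solution.

For large $n$, the conclusions of Lemma 3 and Propositions 2, 3 and 4 hold simultaneously with probability at least $1-\varepsilon$. The propositions concern all fixed points, so it does not matter which one was found first. On this event the computation is not interrupted, and every other solution forms a tame pair with $z_0$. By Lemma 4, its support is tested.

For the finitely many remaining values of $n$, test all supports and enlarge $C_\varepsilon$. □

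## 4 By way of conclusion

The mean number of Pareto eigenvalues of a Gaussian matrix is carried by rare matrices. With probability close to one, the solutions form a single cluster of bounded cardinality and angular diameter $O(n^{-1/2})$, and the whole cluster can be computed in polynomial time.

This bears on the detection question raised in [15]. For a generic matrix, the local fixed point indices of the solutions are $\pm1$ and add up to $1$ [2, proof of Theorem 3.2]. Hence $(Z_n-1)/2$ solutions have index $-1$. At such a solution, $A^J$ has a real eigenvalue $\lambda'<\lambda$. The scaling-and-projection map with scaling factor $s>0$ then has the multiplier $1+s(\lambda-\lambda')>1$. By Theorem 2(b), solutions that are linearly unstable for every scaling factor occur with probability bounded away from zero. The DSA finds them as well.

Theorem 1 has clear limits. Its exponent depends on $\varepsilon$ and, with our constants, is far too large for practical use. The algorithm does not certify that its list is complete, and the analysis uses exact arithmetic and Gaussian entries. We do not know whether one fixed exponent can give success probability tending to one, or whether the results extend to uniformly distributed entries.
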